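\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\soft}{\mathbb{S}}
\newcommand{\reg}{\mathbf{Reg}^d_T}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Dynamic regret of online soft thresholding:\\ a proof by one telescoping inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse signals that change over time can be tracked by performing one soft thresholding step for each new measurement. For the Elastic-net model, Fosson (2018) bounded the dynamic regret of this method by the path length and the squared path length of the minimizers. In this paper, we obtain that theorem from one telescoping inequality. The thresholding step that produces an action also provides a subgradient at that action, and this subgradient can be charged directly to a potential. No bound on the cumulative tracking error, on the iterates, or on the subgradients is needed. The coefficients of the two path lengths are free of the dimension and smaller than the original ones. The same computation covers unbounded noise.
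\end{abstract}

\section{INTRODUCTION}
Tracking and recursive identification lead to optimization problems whose data change faster than a solver can converge. Online convex optimization evaluates a strategy for such problems by its dynamic regret \cite{zin03}, here the total excess cost over the instantaneous minima. For smooth, strongly convex costs with bounded gradients, the regret of gradient descent is controlled by the length of the path traced by the minimizers \cite{mok16}.

The Elastic-net cost \cite{zou05} is not smooth, and its subgradients are unbounded on $\R^n$. Nevertheless, Fosson \cite[Theorem 1]{fos18} proved that online iterative soft thresholding (IST, \cite{dau04}) satisfies
\begin{equation}\label{eq:goal}
\reg\leq\alpha_0+\alpha_1\sum_{t=2}^T\Delta_t+\alpha_2\sum_{t=2}^T\Delta_t^2,
\end{equation}
where $\Delta_t$ is the distance between consecutive minimizers. Related bounds for general composite costs were obtained in \cite{dix19,aja20}, and distributed algorithms were studied in \cite{fos21}. A recent account is \cite[Section 10.3]{bal26}.

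The purpose of this work is to give a simpler proof of \eqref{eq:goal}. The analyses in \cite{fos18,dix19,aja20} first estimate the cumulative distance between actions and minimizers, and then convert distances into costs. We estimate the cost directly. The only auxiliary statement is the optimality condition of soft thresholding.

Section \ref{sec:ps} fixes the problem. Section \ref{sec:pm} describes the algorithm and the idea of the proof, and compares it with earlier arguments. Section \ref{sec:ra} contains the proof and its consequences, and Section \ref{sec:co} concludes.

\section{PROBLEM STATEMENT}\label{sec:ps}
We adopt the setting of \cite{fos18}. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. For $t=1,\dots,T$, a signal $v_t\in\R^n$ is observed through $y_t=A_tv_t+e_t$, where $A_t\in\R^{m\times n}$ and $e_t$ is noise. Given $\lambda,\mu>0$, the cost at time $t$ is
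\[
f_t(x):=\tfrac12\|y_t-A_tx\|^2+\lambda\|x\|_1+\tfrac{\mu}{2}\|x\|^2 .
\]
Let $z_t$ be its unique minimizer over $\R^n$, and let $\Delta_t:=\|z_t-z_{t-1}\|$. The dynamic regret of the actions $x_1,\dots,x_T$ is
\[
\reg:=\sum_{t=1}^TR_t,\qquad R_t:=f_t(x_t)-f_t(z_t).
\]

\section{PROPOSED METHOD}\label{sec:pm}
\subsection{Online IST as a composition of two maps}
Fix a step size $\tau>0$ and set
\[
q:=\frac{1}{1+\mu\tau},\qquad \kappa:=\frac{1}{1-q}=\frac{1+\mu\tau}{\mu\tau},\qquad M_t:=I-\tau A_t^\top A_t .
\]
Soft thresholding is defined by $\soft_\beta[w]_i:=\operatorname{sign}(w_i)\max\{|w_i|-\beta,0\}$, and is $1$-Lipschitz in each component. An IST step consists of an affine map $G_t$, which carries the data, followed by a $q$-Lipschitz map $P$, which does not depend on time:
\[
G_t(x):=M_tx+\tau A_t^\top y_t,\qquad P(w):=q\,\soft_{\lambda\tau}[w]=\soft_{q\lambda\tau}[qw].
\]
Starting from any $x_1\in\R^n$, online IST plays
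\begin{equation}\label{eq:ist}
x_{t+1}=P(G_t(x_t)).
\end{equation}
Thus $x_t$ is chosen before $f_t$ is revealed, as in the problem statement and in the proofs of \cite{fos18}. The pseudocode \cite[Algorithm 2]{fos18} starts from zero and shifts the index, so that $f_t$ is evaluated at our $x_{t+1}$. We treat both conventions.

The idea is to measure the error between the two maps, that is, by $G_t(x_t)-G_t(z_t)$. Since $P$ is the same in every round, the difference $G_{t-1}(x_{t-1})-G_t(x_t)$ turns out to be a subgradient of $\tau f_t$ at $x_t$. Consecutive errors enter it with opposite signs, which makes the regret telescope.

\subsection{Related literature}
The proof in \cite{fos18} rests on four lemmas: a contraction estimate, bounds on $\sum_t\|x_t-z_t\|$ and $\sum_t\|x_t-z_t\|^2$, an inequality for a surrogate functional, and an estimate of $f_t-f_{t-1}$.

The shortest alternatives we know follow the scheme of \cite{mok16}. Dixit et al.\ \cite[Lemmas 1--3]{dix19} prove a contraction estimate, a bound on the cumulative error, and a uniform bound on the subgradients along the trajectory, and then multiply the last two. They use a different step size condition, and their constant involves the Lipschitz constant of the regularizer, here $\lambda\sqrt n$. Ajalloeian et al.\ \cite[Theorem 3]{aja20} assume bounded subgradients on the whole domain. This fails in the present setting, so their argument must be completed by a separate bound on the trajectory. The composite results in \cite{hou23,kam26} assume a compact domain.

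Of these steps we retain only the one-step contraction, which is line \eqref{eq:track} below. Our other tools are also known. Lemma \ref{lem:sub} is the usual optimality condition of a proximal step, written in the form of Robinson's normal map \cite{rob92,qiu23}. Potentials that exploit the subgradient selected by a proximal step appear in static optimization \cite{tay19}, and other potentials are used for time-varying problems in \cite{kam26}. What we contribute is the inequality \eqref{eq:pot}, which replaces the remaining estimates.

\section{REGRET ANALYSIS}\label{sec:ra}
\begin{assumption}\label{ass}
For all $t$, $\tau\|A_t\|^2\leq1$ and $\|\tau A_t^\top y_t\|\leq b_M$.
\end{assumption}
In \cite{fos18} the step size condition is the same, $\|v_t\|\leq v_M$, and the constants are computed without the noise term. In that case one can take $b_M=v_M$. If $\|e_t\|\leq e_M$, one can take $b_M=v_M+\sqrt\tau\,e_M$. Arbitrary noise is covered by Corollary \ref{cor}(a). As in \cite{fos18}, $z_M$ denotes a bound on all $\|z_t\|$. The inequality $f_t(z_t)\leq f_t(0)$ shows that $2b_M/(\mu\tau)$ is such a bound.

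The step size condition says that the symmetric matrix $M_t$ has its eigenvalues in $[0,1]$. Hence
\begin{equation}\label{eq:M}
\|M_th\|^2\leq\langle M_th,h\rangle\leq\|h\|^2\qquad\text{for all }h\in\R^n.
\end{equation}

\begin{lemma}\label{lem:sub}
For any $t$ and any $x,w\in\R^n$,
\[
x=P(w)\iff w-G_t(x)\in\tau\,\partial f_t(x).
\]
\end{lemma}
\begin{proof}
We have $\tau\,\partial f_t(x)=x/q-G_t(x)+\lambda\tau\,\partial\|x\|_1$, so the inclusion reads $w-x/q\in\lambda\tau\,\partial\|x\|_1$. In components, $w_i=x_i/q+\lambda\tau\operatorname{sign}(x_i)$ if $x_i\neq0$, and $|w_i|\leq\lambda\tau$ if $x_i=0$. This says exactly that $x/q=\soft_{\lambda\tau}[w]$.
\end{proof}

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, online IST satisfies \eqref{eq:goal} with
\[
\alpha_1=\frac{2\kappa(z_M+b_M)}{\tau},\qquad
\alpha_2=\frac{\kappa}{4\tau},\qquad
\alpha_0=R_1+\alpha_1\|x_1-z_1\|+\frac{\|x_1-z_1\|^2}{\tau}.
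\]
The same bound holds for the shifted regret $\sum_{t=1}^T\big(f_t(x_{t+1})-f_t(z_t)\big)$.
\end{theorem}
\begin{proof}
Let
\[
h_t:=x_t-z_t,\qquad u_t:=G_t(z_t),\qquad d_t:=G_t(x_t)-u_t=M_th_t .
\]
Fix $t\geq2$ and write $s:=\|d_{t-1}\|$. Every $u_j$ has norm at most $z_M+b_M$, so $\|u_{t-1}-u_t\|\leq D:=2(z_M+b_M)$.

By \eqref{eq:ist}, $x_t=P(u_{t-1}+d_{t-1})$. Since $0\in\partial f_{t-1}(z_{t-1})$, Lemma \ref{lem:sub} gives $z_{t-1}=P(u_{t-1})$. Therefore
\begin{equation}\label{eq:track}
\|h_t\|\leq\|x_t-z_{t-1}\|+\Delta_t\leq qs+\Delta_t .
\end{equation}
Lemma \ref{lem:sub} also gives $u_{t-1}+d_{t-1}-u_t-d_t\in\tau\,\partial f_t(x_t)$. By convexity and \eqref{eq:M},
\begin{equation}\label{eq:loss}
\tau R_t\leq\langle u_{t-1}-u_t+d_{t-1}-d_t,\,h_t\rangle\leq(D+s)\|h_t\|-\|d_t\|^2 .
\end{equation}
Add the potential $V_t:=\|d_t\|^2+q\kappa D\|d_t\|$ to both sides. Using $\|d_t\|\leq\|h_t\|$ and $1+q\kappa=\kappa$, and then \eqref{eq:track}, we get
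\begin{equation}\label{eq:pot}
\begin{split}
\tau R_t+V_t&\leq(\kappa D+s)\|h_t\|\leq(\kappa D+s)(qs+\Delta_t)\\
&=V_{t-1}+\kappa D\Delta_t+s\Delta_t-s^2/\kappa\\
&\leq V_{t-1}+\kappa D\Delta_t+\kappa\Delta_t^2/4 .
\end{split}
\end{equation}
Sum over $t=2,\dots,T$. Since $V_T\geq0$ and $R_1+V_1/\tau\leq\alpha_0$, this proves \eqref{eq:goal}.

For the shifted regret, Lemma \ref{lem:sub} gives $M_t(x_t-x_{t+1})\in\tau\,\partial f_t(x_{t+1})$. Hence
$\tau\big(f_t(x_{t+1})-f_t(x_t)\big)\leq\langle M_t(x_t-x_{t+1}),x_{t+1}-x_t\rangle\leq0$, and the shifted regret is at most $\reg$.
\end{proof}

\begin{remark}
With $b_M=v_M$, our $\alpha_1$ equals $\gamma_1c_2$ in the notation of \cite{fos18}, which is one of the two positive terms forming $\alpha_1$ there. The quadratic coefficient there is $2c_4/\tau$, where $c_4=(1+\mu\tau)^2/(\mu\tau(2+\mu\tau))$ (the square is misplaced in print). Since $c_4\geq\kappa/2$, that coefficient is at least four times ours. Our $\alpha_0$ accounts only for the first action, including its loss $R_1$.
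\end{remark}

\begin{remark}
Suppose that $r\geq1$ IST steps are performed in each round. The map $G_{t-1}\circ P$ is $q$-Lipschitz and fixes $u_{t-1}$, so $x_t=P(u_{t-1}+d)$ with $\|d\|\leq q^{r-1}s$. Then \eqref{eq:track} holds with $q^r$ in place of $q$, and the upper bound in \eqref{eq:loss} is unchanged. Replacing $q$ by $q^r$ in $V_t$ and in $\kappa$, we obtain \eqref{eq:goal} with $\kappa=1/(1-q^r)$.
\end{remark}

\subsection{Consequences}
The proof of the theorem is complete, and what follows is additional. The size of the data was used only to bound $\|u_{t-1}-u_t\|$. Two other bounds on this quantity give two further results. In each, $\alpha_0$ is given by the formula in Theorem \ref{thm}, with the stated $\alpha_1$.

\begin{corollary}\label{cor}
Let $\tau\|A_t\|^2\leq1$ for all $t$.
\begin{itemize}
\item[(a)] For arbitrary signals and noise, \eqref{eq:goal} holds with $\alpha_1=2\kappa\lambda\sqrt n$ and $\alpha_2=\kappa/(q\tau)$.
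\item[(b)] If $e_t=0$ and $\|v_t\|\leq v_M$ for all $t$, then, with $\alpha_1=0$ and $H_t:=A_t^\top A_t$,
\[
\reg\leq\alpha_0+\frac{\kappa}{q\tau}\sum_{t=2}^T\theta_t^2,\qquad
\theta_t:=\frac{(z_M+v_M)\|H_t-H_{t-1}\|}{\mu}+\frac{\|v_t-v_{t-1}\|}{\mu\tau}.
\]
\end{itemize}
Both bounds also hold for the shifted regret.
\end{corollary}
\begin{proof}
Suppose that $D\geq0$ and $\eta_t\geq\Delta_t$ satisfy $\|u_{t-1}-u_t\|\leq D+\eta_t/q$. Then \eqref{eq:loss} holds with $D+\eta_t/q$ in place of $D$. Defining $V_t$ with this $D$, the chain \eqref{eq:pot} becomes
\begin{align*}
\tau R_t+V_t&\leq(\kappa D+s+\eta_t/q)(qs+\eta_t)\\
&=V_{t-1}+\kappa D\eta_t+(2s\eta_t-s^2/\kappa)+\eta_t^2/q\\
&\leq V_{t-1}+\kappa D\eta_t+(\kappa/q)\,\eta_t^2,
\end{align*}
because $\kappa+1/q=\kappa/q$. This telescopes as before, and the shifted regret is still at most $\reg$. It remains to choose $D$ and $\eta_t$.

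(a) Since $z_t/q=\soft_{\lambda\tau}[u_t]$, we have $\|u_t-z_t/q\|\leq\lambda\tau\sqrt n$. Take $D=2\lambda\tau\sqrt n$ and $\eta_t=\Delta_t$.

(b) Here $u_t=z_t+\tau H_t(v_t-z_t)$, so
\[
u_t-u_{t-1}=M_t(z_t-z_{t-1})+\tau(H_t-H_{t-1})(v_t-z_{t-1})+\tau H_{t-1}(v_t-v_{t-1}).
\]
Together with $z_j=P(u_j)$, this gives
\[
(1+\mu\tau)\Delta_t\leq\|u_t-u_{t-1}\|\leq\Delta_t+\mu\tau\theta_t .
\]
Hence $\Delta_t\leq\theta_t$ and $\|u_t-u_{t-1}\|\leq\theta_t/q$. Take $D=0$ and $\eta_t=\theta_t$.
\end{proof}

Part (b) has the form of \cite[Corollary 1]{fos18}, without the term $\sum_t\theta_t$ that appears there. In contrast, the term $\sum_t\Delta_t$ cannot be removed from \eqref{eq:goal}. Take $n=m=1$, $A_t=\tau=1$, and $y_t=v_t=(-1)^t(\lambda+(1+\mu)\varepsilon)$ with $0<\varepsilon\leq1$. Then $z_t=(-1)^t\varepsilon$. For $t\geq2$ we have $x_t=-z_t$, so $R_t=2y_tz_t\geq2\lambda\varepsilon$, whereas $\Delta_t^2=4\varepsilon^2$. With $\varepsilon=T^{-1/2}$, the regret diverges as $T$ grows while the squared path length stays bounded.

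\section{CONCLUSIONS}\label{sec:co}
The dynamic regret bound of \cite{fos18} follows from the optimality condition of soft thresholding and one telescoping sum. Measuring the error just before thresholding removes the surrogate functional, the comparison of consecutive costs, and the cumulative error and subgradient bounds used in earlier proofs. It also gives smaller path length coefficients, a bound for unbounded data, and a purely quadratic bound in terms of the variation of the system.

\end{document}
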